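\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\done}{\hfill\rule{1mm}{2mm}\medskip}

\begin{document}

\title{The Exact Singleton-Type Bound for Long Locally Recoverable Codes with Multiple Recovering Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A locally recoverable code has locality $r$ and availability $t$ if each symbol can be computed from any one of $t$ disjoint sets of at most $r$ other symbols. For all $r,t,k\ge2$ we find the least Singleton defect $n-k+1-d$ of such a code of dimension $k$ when the length and the alphabet are unrestricted. It equals $\lfloor (k-2)/(r-1)\rfloor$, regardless of $t$. The corresponding upper bound on $d$ was known for linear codes. We prove it for all codes, improving a bound of Tamo and Barg, and show that for fixed $r$ it is attained by linear codes over large fields at every length from $\exp(O(k\log kt))$ on. For linear codes with fixed $r$ and $t\ge3$, a length exponential in $k$ is necessary.
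\end{abstract}

\section{Introduction}
Locally recoverable (LRC) codes allow a storage system to rebuild a failed node by contacting only a few others \cite{GHSY,PD}. A symbol with several disjoint repair options can also be served to several users at once, which has motivated the study of codes with availability \cite{WZ,RPDV,TB}.

Let $Q$ be an alphabet of size $q$, and let $\cC\subseteq Q^n$ be a code with $q^k$ codewords, $k$ an integer, and minimum distance $d$. A set $R\subseteq[n]\setminus\{i\}$ is a \emph{recovering set} for the coordinate $i$ if $x_i$ is a function of the restriction $x_R$ as $x$ ranges over $\cC$.

\vspace*{.05in}\noindent{\sc Definition:} We call $\cC$ an $(n,k,r,t)$ LRC code if every coordinate has $t$ pairwise disjoint recovering sets of size at most $r$. For a constant coordinate these sets may all be empty.
\vspace*{.05in}

Locality forces the \emph{Singleton defect} $n-k+1-d$ to grow with $k$. For $t=1$ its least value is $\lceil k/r\rceil-1$ \cite{GHSY,PD}. For larger $t$ the following is known.

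\begin{theorem}
Let $r,t,k\ge2$. Every $(n,k,r,t)$ LRC code satisfies
\begin{equation}\label{eq:TB}
d\le n-\sum_{i=0}^t\Big\lfloor\frac{k-1}{r^i}\Big\rfloor .
\end{equation}
Every linear $(n,k,r,t)$ LRC code satisfies
\begin{equation}\label{eq:main}
d\le n-k+1-\Big\lfloor\frac{k-2}{r-1}\Big\rfloor .
\end{equation}
\end{theorem}

The first bound is due to Tamo and Barg \cite{TB,TBF} and the second to Kruglik and Frolov \cite{KF}. Refinements for linear codes that involve the length appear in \cite{BK,KNF}. As far as we know, equality was established only in special cases, such as the $[6,3,3]$ and $[7,3,4]$ binary codes and the square codes with $t=2$ and $r<k<2r$ \cite{TB,WZ}. The expander codes of \cite{TBF} require $t\le r$. For $t>r$ a linear code without constant coordinates needs at least $tn/(r+1)\ge n$ local checks, so these cannot be chosen independently.

This leaves open whether nonlinear codes can violate \eqref{eq:main}, and whether a stronger bound holds for large $t$. We show that the answer to both questions is no, as long as the length and the alphabet are unrestricted.

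\begin{theorem}\label{thm:upper}
Let $r,t,k\ge2$. Every $(n,k,r,t)$ LRC code, linear or not and over any alphabet, satisfies \eqref{eq:main} and has rate $k/n\le (r-1)/r$.
\end{theorem}

\begin{theorem}\label{thm:exist}
Let $r,t,k\ge2$, $K=\max(k,2r)$, and $0<\eps\le 1/(2r)$. For every $n\ge (Kt)^{130r/\eps}$ and every prime power $q\ge n^k$ there is a linear $(n,k,r,t)$ LRC code over $\ff_q$, with recovering sets of size exactly $r$, such that
\begin{equation}\label{eq:exist}
d\ge n-k+1-\Big\lfloor(1+\eps)\frac{k-2}{r-1}\Big\rfloor .
\end{equation}
In particular, \eqref{eq:main} is attained for every $n\ge(Kt)^{130rK}$ and every prime power $q\ge n^k$.
\end{theorem}

\begin{theorem}\label{thm:length}
Let $r,k\ge2$ and $t\ge3$. Put $\ell=\lceil\log_{r(t-2)}n\rceil$ and $j=\lfloor (k-2)/(5r\ell)\rfloor$. Every linear $(n,k,r,t)$ LRC code satisfies
\begin{equation}\label{eq:length}
d\le n-k+1-\Big\lfloor\frac{k-2+j}{r-1}\Big\rfloor .
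\end{equation}
In particular, such a code can attain \eqref{eq:main} only if $n>(r(t-2))^{(k-2)/(5r^2)-1}$.
\end{theorem}

\noindent{\sc Remarks:}

\noindent 1. {\sc How far \eqref{eq:TB} can be improved.} By Theorems~\ref{thm:upper} and~\ref{thm:exist}, \eqref{eq:main} is the strongest bound of the form $d\le n-f(k,r,t)$. Let $s$ be the sum of the base-$r$ digits of $k-1$. Since $\sum_{i\ge1}\lfloor (k-1)/r^i\rfloor=(k-1-s)/(r-1)$, the right-hand side of \eqref{eq:TB} exceeds that of \eqref{eq:main} by exactly
$$
\sum_{i>t}\Big\lfloor\frac{k-1}{r^i}\Big\rfloor+\Big\lfloor\frac{s-1}{r-1}\Big\rfloor .
$$
Thus, for $r,t,k\ge2$, some code attains \eqref{eq:TB} if and only if $k\le r^{t+1}$ and $s<r$.

\vspace*{.05in}\noindent 2. {\sc The role of $t$.} In long codes over large fields, recovering sets beyond the second cost nothing in distance. This differs from availability for information symbols only, where the least defect of a linear code does depend on $t$ \cite{WZ}. The proof of Theorem~\ref{thm:upper} uses only that any two erased symbols can be recovered one after the other with locality $r$. So the same least defect holds for the sequential recovery model of \cite{PLK}, with nonlinear codes allowed.

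\vspace*{.05in}\noindent 3. {\sc The rate.} For $r=t=2$ the rate bound of \cite{TB} is $8/15$. Theorem~\ref{thm:upper} lowers it to $1/2$, which the $[6,3,3]$ code attains. This value was known for linear codes \cite{PLK}. For the other $r,t\ge2$ the rate bound of \cite{TB} is stronger than ours.

\vspace*{.05in}\noindent 4. {\sc The length.} Fix $r$, let $t\ge3$, and let $k$ be large. The least length $n^*$ of a linear code that attains \eqref{eq:main} satisfies
$$
\Omega(k\log t)\le\log n^*\le O(k\log kt),
$$
and the two sides have the same order when $t\ge k$. For fixed $r$ and $\eps$, length polynomial in $kt$ suffices to come within a factor $1+\eps$ of the least defect. Our construction is probabilistic and its rate tends to zero. We do not determine the best distance at a fixed positive rate.

\section{The Upper Bound on the Distance: Proof of Theorem \ref{thm:upper}}

For linear codes, \eqref{eq:main} is proved in \cite{KF} by greedily joining overlapping parity checks. This works because a linear check recovers each of its symbols. In a nonlinear code recovery may go in one direction only \cite{FY}, and a symbol may be partly determined by part of a recovering set. We therefore work with entropy, as in \cite{PD}, and grow many sets at once. The function $F$ below resembles Hrushovski's predimension \cite{Hr}, and our clusters are related to the optimal partitions of a submodular function \cite{Nar}.

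\subsection{Chains and clusters}\label{sec:clusters}

Let $X$ be a uniformly random codeword, and let $h(S)$ be the base-$q$ entropy of $X_S$. Put
$$
\nu(S)=|S|-h(S),\qquad F(S)=|S|-r\nu(S).
$$
Thus $F(S)=rh(S)-(r-1)|S|$, and the following properties are immediate.
\begin{enumerate}
\item[(F1)] $F(\emptyset)=0$ and $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$.
\item[(F2)] Adding a coordinate to a set increases $F$ by at most $1$.
\item[(F3)] If $v\notin S$ and $S$ contains a recovering set for $v$, then $F(S\cup\{v\})=F(S)-(r-1)$.
\end{enumerate}

A \emph{chain} from $A$ to $B$ is a sequence $A=S_0\subseteq S_1\subseteq\dots\subseteq S_l=B$ in which every step adds at most $r$ coordinates and every member satisfies $F(S_i)\le1$. A nonempty set $P\subseteq[n]$ is a \emph{cluster} if
\begin{enumerate}
\item[(a)] $F(P)\le F(S)$ for every nonempty $S\subseteq P$, and
\item[(b)] for every $u\in P$ there is a chain from $\{u\}$ to $P$.
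\end{enumerate}
Every singleton is a cluster, and every cluster has $F(P)\le1$. By (F1) and (a), a cluster $P$ satisfies
\begin{equation}\label{eq:absorb}
F(S\cup P)\le F(S)\quad\text{whenever } S\cap P\ne\emptyset .
\end{equation}

Fix a partition of $[n]$ into clusters with as few parts as possible. Let $P_0$ be a part on which $F$ is largest.

\begin{lemma}\label{lem:closed}
If $v\in P_0$ and $R$ is a recovering set for $v$ with $|R|\le r$, then $R\subseteq P_0$.
\end{lemma}

\begin{IEEEproof}
Suppose that $R$ meets other parts, and let $P_1,\dots,P_c$ be all of them. Choose $u_i\in R\cap P_i$ for $1\le i\le c$. Put
$$
E=R\cup\{v\},\quad V=E\cup P_1\cup\dots\cup P_c,\quad U=V\cup P_0 .
$$
Then $U=P_0\cup\dots\cup P_c$. We will merge at least two of these parts into one cluster.

Let $u_i\in S_i\subseteq P_i$ for $1\le i\le c$. Start from the disjoint union of the $S_i$, add the at most $r-c$ missing elements of $R$, and then add $v$. By (F1)--(F3),
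\begin{align}
F(E\cup S_1\cup\dots\cup S_c)&\le\sum_{i=1}^cF(S_i)+(r-c)-(r-1)\nonumber\\
&=1-\sum_{i=1}^c\big(1-F(S_i)\big).\label{eq:star}
\end{align}
Let each $S_i$ in turn run through a chain from $\{u_i\}$ to $P_i$. By \eqref{eq:star} this gives a chain from $E$ to $V$, and
\begin{equation}\label{eq:V}
F(V)\le\min_{1\le i\le c}F(P_i)\le F(P_0),
\end{equation}
where the last step uses the choice of $P_0$.

Next let $S$ run through a chain from $\{v\}$ to $P_0$. The set $V\cap S$ is a nonempty subset of $P_0$, so $F(V\cap S)\ge F(P_0)\ge F(V)$. By (F1) we get $F(V\cup S)\le F(S)\le1$. Hence the chain from $E$ to $V$ continues to $U$. Moreover, \eqref{eq:absorb} and \eqref{eq:V} give
\begin{equation}\label{eq:U}
F(U)\le F(V)\le F(P_i),\qquad 0\le i\le c .
\end{equation}

Now let $u\in P_i$ with $0\le i\le c$. Follow a chain from $\{u\}$ to $P_i$, and continue with the sets $P_i\cup S$, where $S$ runs through the chain from $E$ to $U$. Since $E$ meets $P_i$, the step from $P_i$ to $P_i\cup E$ adds at most $r$ coordinates, and $F(P_i\cup S)\le1$ by \eqref{eq:absorb}. Thus $U$ has property (b).

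Among the nonempty subsets of $U$ that minimize $F$, let $W$ be one of largest size. It has property (a). By \eqref{eq:absorb} it is a union of some of the $P_i$. It is not a single $P_i$, for then $U$ would be a larger minimizer by \eqref{eq:U}. Finally, if $u\in W$ and $S$ runs through a chain from $\{u\}$ to $U$, then
$$
F(S\cap W)\le F(S)+F(W)-F(S\cup W)\le F(S)\le 1 .
$$
The sets $S\cap W$ therefore form a chain from $\{u\}$ to $W$. So $W$ is a cluster, which contradicts the minimality of the partition.
\end{IEEEproof}

\begin{lemma}\label{lem:chain}
There is a chain from $\emptyset$ to $[n]$, and $F([n])\le0$.
\end{lemma}

\begin{IEEEproof}
We first show that $F(P_0)\le0$. There is a set $A\subsetneq P_0$ with $F(A)\le1$ and $|P_0\setminus A|\le r$. Indeed, take $A=\emptyset$ if $P_0$ is a singleton, and otherwise take the last proper subset in a chain from a singleton to $P_0$.

If $|P_0\setminus A|=1$, then Lemma~\ref{lem:closed} and (F3) give $F(P_0)\le 2-r\le0$. Otherwise choose distinct $v,w\in P_0\setminus A$. By (F2),
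$$
F(P_0\setminus\{v,w\})\le 1+(r-2)=r-1 .
$$
Since $t\ge2$, some recovering set for $v$ of size at most $r$ avoids $w$. By Lemma~\ref{lem:closed} we can add $v$ and then $w$, using (F3) both times. Again $F(P_0)\le0$.

By the choice of $P_0$, every part has $F\le0$. By (F1), so does every union of parts, including $[n]$. Now go through the parts one at a time, following a chain from a singleton in each. Every set obtained is the disjoint union of some complete parts and one member of a chain, so it has $F\le1$.
\end{IEEEproof}

\subsection{Proof of the bounds on the rate and distance}

Since $h([n])=k$, the inequality $F([n])\le0$ says that $k/n\le(r-1)/r$.

Put $m=\lfloor (k-2)/(r-1)\rfloor$ and $N=k-1+m$. Then $mr+1\le N$, and the rate bound gives $N<n$. Let $S$ be the last member of the chain of Lemma~\ref{lem:chain} with $|S|\le mr+1$. The next member has at least $mr+2$ elements, so $|S|\ge(m-1)r+2$. Since $F(S)\le1$,
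$$
\nu(S)\ge\frac{|S|-1}{r}>m-1 .
$$
Extend $S$ to a set $I$ of size $N$. Then
$$
h(I)\le h(S)+N-|S|=N-\nu(S)<k .
$$
Hence two distinct codewords agree on $I$, and $d\le n-N$. This is \eqref{eq:main}. \done

\section{Codes That Attain the Bound: Proof of Theorem \ref{thm:exist}}

The coordinates of our code are the edges of a graph, and its local checks are the cycles of length $r+1$, which we call \emph{basic cycles}. The graph must have many basic cycles but no small dense subgraphs. We obtain it by the deletion method of Erd\H{o}s \cite{Er}, applied to a random graph at the edge density familiar from the work of R\"odl and Ruci\'nski \cite{RR}. The final passage to a generic subcode is standard; see, e.g., \cite{GHSY,WZ}.

Put $\rho=(r+\eps)/(r-1)$, so that $1<\rho\le9/4$. Call a graph \emph{sparse} if every set of $v$ vertices, $2\le v\le K$, spans at most $1+\rho(v-2)$ edges. We use two lemmas, which are proved after the theorem.

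\begin{lemma}\label{lem:two}
In a sparse graph, two distinct basic cycles share at most one edge.
\end{lemma}

\begin{lemma}\label{lem:graph}
There is a sparse graph $G_0$ with $n_0$ edges, $1\le n_0\le 2(Kt)^{64r/\eps}$, in which every edge lies in at least $t+1$ basic cycles.
\end{lemma}

\vspace*{.05in}\noindent\emph{Proof of Theorem \ref{thm:exist}:}
The hypothesis gives $n\ge n_0^2$. Take $\lceil n/n_0\rceil\ge n_0$ vertex-disjoint copies of $G_0$. Together they have fewer than $n+n_0$ edges, so by deleting at most one edge from each copy we obtain a graph $G$ with exactly $n$ edges. By Lemma~\ref{lem:two}, a deletion destroys at most one basic cycle through any other edge. Thus every edge of $G$ lies in $t$ basic cycles that pairwise share only that edge.

Let $S$ be a nonempty set of edges of $G$ that contains no forest with $k$ edges. Let its components have $v_1,\dots,v_c\ge2$ vertices. Then $\sum_i(v_i-1)\le k-1$, so $v_i\le K$ for all $i$. Each component lies in one copy of $G_0$, and therefore
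\begin{align}
|S|&\le\sum_{i=1}^c\big(\rho(v_i-1)-(\rho-1)\big)\le1+\rho(k-2)\nonumber\\
&=k-1+(1+\eps)\frac{k-2}{r-1}.\label{eq:flat}
\end{align}

Orient the edges arbitrarily, and assign independent uniform vectors $a_w\in\ff_q^k$ to the vertices. For a forest with $k$ edges, the $k$ differences $a_u-a_w$ along its edges are independent and uniform. They are linearly dependent with probability at most $\sum_{i=1}^kq^{-i}<2/q$. There are at most $\binom nk\le q/2$ such forests, so we can fix the vectors so that every one of them yields a basis of $\ff_q^k$.

Encode $\xi\in\ff_q^k$ by writing $\langle\xi,a_u-a_w\rangle$ on the edge from $u$ to $w$. If $\xi\ne0$, the zeros of this codeword contain no forest with $k$ edges, so their number is bounded by \eqref{eq:flat}, which is less than $n$. Hence the code has dimension $k$ and satisfies \eqref{eq:exist}. The signed sum of the symbols around any cycle is zero. So every coordinate has $t$ disjoint recovering sets of size $r$.

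For the last assertion take $\eps=1/K$. Then $(1+\eps)(k-2)<k-1$, so the right-hand sides of \eqref{eq:exist} and \eqref{eq:main} coincide. \done

\noindent\emph{Proof of Lemma \ref{lem:two}:}
Suppose that two distinct basic cycles share two or more edges. Their union is connected and has $e\le2r$ edges. It contains two cycles, so it has at most $e-1\le K$ vertices. Sparsity gives $e-1\le\rho(e-3)$, which rearranges to $2r+1-e\le\eps(e-3)$. The left side is at least $1$ and the right side is less than $1$, a contradiction. \done

\noindent\emph{Proof of Lemma \ref{lem:graph}:}
Put $T=4(r+1)t$ and $B=TK^3$. Since $T\le3Kt$, we have $B\le(Kt)^4$. Let
$$
M=\big\lceil(Kt)^{32r/\eps}\big\rceil\ge B^{8r/\eps},\qquad p=\big(T/M^{r-1}\big)^{1/r}.
$$
Then $M^{r-1}p^r=T$ and $1/M\le p\le1$. Let $\Gamma$ be the random graph on $M$ vertices in which edges appear independently with probability $p$. For a graph $H$, let $e(H)$ count its edges and $Y(H)$ its basic cycles. As $M\ge r(r+1)$,
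$$
\E\, Y(\Gamma)=\frac{M(M-1)\cdots(M-r)}{2(r+1)}\,p^{r+1}\ge\frac{TM^2p}{4(r+1)}=tM^2p .
$$
Since $\E\, e(\Gamma)\le M^2p/2$ and $t\ge2$, it follows that
\begin{equation}\label{eq:surplus}
\E\big(Y(\Gamma)-t\,e(\Gamma)\big)\ge M^2p .
\end{equation}

Call a graph \emph{bad} if it has $v$ vertices, $3\le v\le K$, and exactly $y+1$ edges, where $y=\lfloor\rho(v-2)\rfloor+1$. Isolated vertices are allowed. A graph with no bad subgraph is sparse. We have $2\le y\le4(v-2)$. The integer $g=(r-1)y-r(v-2)$ exceeds $\eps(v-2)>0$, so
$$
g\ge\tfrac12+\tfrac{\eps}{2}(v-2).
$$
The expected number of bad subgraphs of $\Gamma$ with $v$ vertices is at most
\begin{align*}
M^vK^{2(y+1)}p^{y+1}&\le M^2p\cdot K^{3y}\,T^{y/r}M^{-g/r}\\
&\le M^2p\,\big(B^4M^{-\eps/(2r)}\big)^{v-2}M^{-1/(2r)}\\
&\le M^2p\,B^{-8r}.
\end{align*}
The last step uses $M^{\eps/(2r)}\ge B^4$ and $\eps\le1/(2r)$.

In every bad subgraph $H$ of the complete graph, mark one edge in advance. Delete this edge from $\Gamma$ whenever $H\subseteq\Gamma$. The resulting graph $\Gamma'$ is sparse.

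To count the basic cycles lost, condition on $H\subseteq\Gamma$. A basic cycle through the marked edge of $H$ is given by a sequence of $r-1$ further vertices. Record for each position either a vertex of $H$ or the fact that the vertex lies outside $H$. There are at most $(K+1)^{r-1}$ such patterns. A pattern with no outside position gives at most one cycle. A pattern with $i\ge1$ outside positions gives at most $M^i$ possible cycles, each having at least $i+1$ edges that are not in $H$. Its expected contribution is at most
$$
M^ip^{i+1}\le M^{r-1}p^r=T .
$$
So the conditional expectation of the number of basic cycles through the marked edge is at most $(K+1)^{r-1}T\le B^r$. Summing over $H$,
$$
\E\big(Y(\Gamma)-Y(\Gamma')\big)\le KB^{-7r}M^2p<M^2p .
$$

Together with \eqref{eq:surplus}, this shows that $Y(\Gamma')-t\,e(\Gamma')>0$ for some outcome. Fix it, and repeatedly delete any edge that lies in at most $t$ basic cycles. The quantity $Y-te$ never decreases, so the process stops at a graph $G_0$ with at least one edge. This graph is sparse, each of its edges lies in at least $t+1$ basic cycles, and $n_0\le M^2/2\le2(Kt)^{64r/\eps}$. \done

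\section{The Length of Optimal Linear Codes: Proof of Theorem \ref{thm:length}}

We combine a Moore-type count with shortening, which was applied to LRC codes in \cite{CM}. Throughout this section $r,t,n$ and $\ell$ are as in Theorem~\ref{thm:length}.

For a linear code $\cD$, define $h,\nu,F$ as in Sect.~\ref{sec:clusters}. Then $\nu(S)$ is the dimension of the space of dual codewords supported in $S$. A \emph{check} is the support of a nonzero dual codeword of weight at most $r+1$.

To shorten $\cD$ on a set $Z$, keep the codewords that vanish on $Z$ and delete those coordinates. This lowers the dimension by $h(Z)$, does not decrease the distance, and turns each recovering set $R$ into $R\setminus Z$. The function $F$ of the shortened code is
\begin{equation}\label{eq:short}
S\mapsto F(S\cup Z)-F(Z).
\end{equation}
We again state two lemmas and postpone their proofs.

\begin{lemma}\label{lem:zero}
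Let $\cD$ be a linear code of length at most $n$ with locality $r$ and availability $t-1$. Every coordinate lies in a set $Z$ with $|Z|\le2r\ell$ and $F(Z)\le0$.
\end{lemma}

\begin{lemma}\label{lem:minus}
Let $\cD$ be a linear code of positive length at most $n$ with locality $r$ and availability $t$. There is a set $Z$ with $|Z|\le5r\ell$ and $F(Z)\le-1$.
\end{lemma}

\vspace*{.05in}\noindent\emph{Proof of Theorem \ref{thm:length}:}
Apply Lemma~\ref{lem:minus} $j$ times, each time shortening on the set found. By \eqref{eq:short}, the union $Z$ of these sets satisfies $F(Z)\le-j$ and $|Z|\le5r\ell j\le k-2$. The code shortened on $Z$ has dimension $k-h(Z)\ge2$, so Theorem~\ref{thm:upper} gives
\begin{align*}
d&\le n-k+1-\nu(Z)-\Big\lfloor\frac{k-2-h(Z)}{r-1}\Big\rfloor\\
&=n-k+1-\Big\lfloor\frac{k-2-F(Z)}{r-1}\Big\rfloor .
\end{align*}
This proves \eqref{eq:length}. Equality in \eqref{eq:main} forces $j<r-1$, and hence $\ell>(k-2)/(5r^2)$. It remains to note that $n>(r(t-2))^{\ell-1}$. \done

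\noindent\emph{Proof of Lemma \ref{lem:zero}:}
Fix a coordinate $x$, and consider the bipartite incidence graph of coordinates and checks. Every coordinate either is a check by itself or lies in at least $t-1$ distinct checks. Call a family of $m$ checks \emph{rooted} if it covers $x$ and its incidence graph is connected. Such a family covers at most $rm+1$ coordinates, with equality if and only if all its checks have size $r+1$ and its incidence graph is a tree. Call it \emph{deficient} if equality fails.

Suppose that no rooted family of at most $2\ell$ checks is deficient. Then the ball of radius $2\ell$ around $x$ is a tree whose checks all have size $r+1$. Indeed, a smaller check, or an edge outside a breadth-first tree of the ball, would give such a family when joined to $x$ by tree paths. The ball then contains at least $(r(t-2))^\ell\ge n$ coordinates besides $x$, which is impossible.

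Take a deficient rooted family with the fewest checks, $E_1,\dots,E_m$, where $m\le2\ell$. Order it so that $x\in E_1$ and each later check meets an earlier one. Let $c_i$ be a dual codeword with support $E_i$. By minimality, $E_1,\dots,E_{m-1}$ have size $r+1$ and form a tree.

Any subfamily of two or more of these $m-1$ checks forms a forest. It therefore has two members that each share at most one coordinate with the rest of the subfamily. So a linear combination of $c_1,\dots,c_{m-1}$ with at least two nonzero coefficients has weight at least $2r>r+1$. Since $E_m$ has size at most $r+1$ and differs from the other $E_i$, the words $c_1,\dots,c_m$ are linearly independent. The set $Z=E_1\cup\dots\cup E_m$ thus has $|Z|\le rm$ and $\nu(Z)\ge m$, whence $F(Z)\le0$. \done

\noindent\emph{Proof of Lemma \ref{lem:minus}:}
Take a check $E$ and a coordinate $z\in E$. If $|E|\le r-1$, then $F(E)\le-1$ and we are done. Otherwise choose $A\subseteq E\setminus\{z\}$ with $|E\setminus A|=r-1$, so that $|A|$ is $1$ or $2$.

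Puncturing $\cD$ at $z$ leaves a code with availability $t-1$. Apply Lemma~\ref{lem:zero} to it at one element of $A$. If another element of $A$ is left uncovered, shorten on the set found and apply the lemma at that element. By \eqref{eq:short} we obtain a set $W\supseteq A$ with $z\notin W$, $|W|\le4r\ell$ and $F(W)\le0$.

Now add to $W$ the at most $r-2$ missing elements of $E\setminus\{z\}$, and then add $z$. By (F2) and (F3),
$$
F(W\cup E)\le(r-2)-(r-1)=-1,
$$
and $|W\cup E|\le5r\ell$. \done

\end{document}
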